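\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Size-Independent Sample Complexity of ReLU Networks\\ at the Scale of Operator Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ReLU networks whose weight matrices are bounded in both Frobenius and operator norm. Sellke \cite{sellke} bounded their Rademacher complexity by $n^{-1/2}$ times the product of the Frobenius norms, up to a factor which is often independent of the depth. We prove a bound at the same rate which scales with the product of the \emph{operator} norms. Its remaining factor is discounted exponentially by layers of stable rank below $3$, and the constant $3$ is optimal. In particular, if each Frobenius bound is at most $\lambda<\sqrt3$ times the operator bound, then the product of operator norms determines the complexity up to a constant, at every depth and width.
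\end{abstract}

\section{Introduction}

Since the work of Bartlett \cite{bartlett}, generalization in large neural networks has been studied through the size of the weights instead of their number. The natural scale is the product of the operator norms of the layers, which bounds the Lipschitz constant of the network. Estimates at this scale were proved in \cite{bft,nbs}. They grow polynomially with the depth, and they depend on the width either directly or through $(2,1)$-norms. Some constraint besides the operator norms is needed to remove the width \cite{grs}.

Frobenius norm constraints suffice for this. With $n$ samples and depth $D$, the Rademacher complexity is at most $n^{-1/2}$ times the product of the Frobenius norms, times a factor which is $2^D$ in \cite{nts} and $\sqrt D$ in \cite{grs}. Sellke \cite{sellke} used both norms together to reduce this factor, often to a constant. However, the Frobenius product itself hides a dependence on depth. If each Frobenius norm exceeds the operator norm by one percent, this product is exponentially larger than every function in the class. Shamir \cite{shamir} recently obtained a width-free bound at the scale of the operator norms, but it decays as $n^{-1/4}$ and grows with the depth.

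We prove a width-free bound at the scale of the operator norms, with rate $n^{-1/2}$ and no logarithmic factors. It is independent of the depth when the stable ranks are bounded and layers of stable rank bounded away from $3$ from below occur regularly. Up to an absolute constant it implies the bound of \cite{sellke} for all values of the parameters, and it is often exponentially smaller.

The idea is that a layer of stable rank below $3$ contracts all but two directions. After enough such layers, the hidden representations lie within $\eta$ of $O(\eta^{-3/2})$ rays. The rest of the network, however deep, is then described by one number per ray. This develops the observation of \cite{grs} that a nearly rank-one layer reduces the later layers to a univariate function. For the earlier layers we sample neurons as in approximate matrix multiplication \cite{dkm}. Such sampling, and the telescoping of norm losses across layers, are also used in \cite{shamir}. The difference here is that the number of sampled neurons does not depend on the target accuracy. We keep the sampling errors, and show that they have little complexity at fine scales.

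\subsection{Problem Formulation and Main Result}

We use the setting of \cite{sellke}. Let $\cX$ be a subset of the Euclidean ball of radius $B$ in $\R^{w_0}$, and let $\sigma(x)=\max(x,0)$ act coordinate-wise. Given numbers $0<M_{\op}(d)\le M_F(d)$, let $\cF_D$ consist of the real-valued functions
\[
x\mapsto W_D\sigma(W_{D-1}\sigma(\cdots\sigma(W_1x))),\qquad \|W_d\|_{\op}\le M_{\op}(d),\quad \|W_d\|_F\le M_F(d),
\]
with arbitrary hidden widths. With independent uniform signs $\eps_i$, put
\[
\cR_n(\cF_D)=\sup_{x_1,\dots,x_n\in\cX}\E\sup_{f\in\cF_D}\frac1n\sum_{i=1}^n\eps_if(x_i).
\]
Write $P_{\op}(d)=\prod_{j\le d}M_{\op}(j)$ and $P_F(d)=\prod_{j\le d}M_F(j)$. The main theorem of \cite{sellke} is
\begin{equation}\label{eq:sellke}
\cR_n(\cF_D)\le15Bn^{-1/2}P_F(D)\Big(\sum_{d=0}^{D-1}\frac{P_{\op}(d)}{P_F(d)}\Big)^{1/2}.
\end{equation}
Our bound is stated in terms of the stable rank parameters $r_d$ and their accumulated gaps below $3$:
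\begin{equation}\label{eq:tau}
r_d=\frac{M_F(d)^2}{M_{\op}(d)^2},\qquad g_d=\max\Big(0,1-\frac{r_d}3\Big),\qquad \tau(d)=\sum_{j=1}^dg_j.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $C,\alpha>0$ such that, for all values of the parameters,
\[
\cR_n(\cF_D)\le CBn^{-1/2}P_{\op}(D)\,\Lambda^{C},\qquad\text{where}\quad\Lambda=\sum_{d=1}^Dr_d\,e^{-\alpha\tau(d-1)}.
\]
\end{theorem}

For example, suppose $r_d\le r$ for all $d$. If every $k$ consecutive layers include one with $r_d\le2$, then $\Lambda=O(rk)$ at every depth. Without this assumption, the layers with $r_d\le2$ contribute $O(1)$ to $\Lambda$, and there are at most $2\log_2(P_F(D)/P_{\op}(D))$ others. Hence $\Lambda=O\big(r\log(eP_F(D)/P_{\op}(D))\big)$, and the Frobenius product enters only through its logarithm. The following consequence needs no assumption on the $r_d$.

\begin{corollary}\label{cor:main}
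For each $1\le\lambda<\sqrt3$ there is $C_\lambda$, depending only on $\lambda$, such that
\[
\cR_n(\cF_D)\le C_\lambda Bn^{-1/2}\prod_{d=1}^D\max\Big(M_{\op}(d),\frac{M_F(d)}\lambda\Big).
\]
If $M_F(d)\le\lambda M_{\op}(d)$ for all $d$, and $\cX$ contains a point of norm $B$, then
\[
\frac{BP_{\op}(D)}{\sqrt{2n}}\le\cR_n(\cF_D)\le C_\lambda\frac{BP_{\op}(D)}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Raising $M_{\op}(d)$ to $\max(M_{\op}(d),M_F(d)/\lambda)$ enlarges the class and makes $r_d\le\lambda^2$. Then $\Lambda$ is bounded by a geometric series. For the lower bound, let every $x_i$ be the same point of norm $B$. Networks of width one take the values $\pm BP_{\op}(D)$ there, and $\E|\sum_i\eps_i|\ge\sqrt{n/2}$.
\end{proof}

The case $\lambda=1$ already implies \eqref{eq:sellke} up to a constant. When $M_F(d)=1.7M_{\op}(d)$ for all $d$, the corollary improves \eqref{eq:sellke} by a factor of order $1.7^D$. The same gain holds over any bound proportional to $P_F(D)$, even one with no further depth factor. Our second theorem shows that the threshold in \eqref{eq:tau} is exact.

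\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $3$ is replaced by any larger number in \eqref{eq:tau}, then Theorem~\ref{thm:main} is false for every choice of $C,\alpha>0$.
\item[(b)] Let $\cX$ be the unit ball of $\R^5$, and let $M_{\op}(d)=1$ and $M_F(d)=\sqrt5$ for all $d$. For each $n$ and all sufficiently large $D$, we have $\cR_n(\cF_D)\ge cn^{-1/3}$, where $c>0$ is absolute.
\end{enumerate}
\end{theorem}

The example in (a) uses layers of different stable ranks, and we do not know whether Corollary~\ref{cor:main} holds for any $\lambda\in[\sqrt3,\sqrt5)$. We have also not optimized the power of $\Lambda$, for which the proof gives $400$. The bound of \cite{shamir} has a much milder dependence on large stable ranks, and it covers general Lipschitz activations.

\section{Main Argument}

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|X\|_2=(\E|X|^2)^{1/2}$, and $\lesssim$ hides absolute constants. By homogeneity we take $B=1$ and $M_{\op}(d)=1$, so that $|W_d|^2\le r_d$. Put $s_d=r_1+\dots+r_d\ge d$. Fix $x_1,\dots,x_n$ and define matrices with $n$ columns by
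\[
H_0=n^{-1/2}[x_1,\dots,x_n],\qquad Z_d=W_dH_{d-1},\qquad H_d=\sigma(Z_d).
\]
All their columns have norm at most $n^{-1/2}$. Let $T_d\subseteq\R^n$ be the set of vectors $u^\top H_{d-1}$, over all admissible networks and all $|u|\le1$. The Gaussian width of a set $T$ is $\E\sup_{z\in T}\ip Gz$, where $G$ is standard Gaussian. Let $K_d$ be one plus the largest Gaussian width of $T_1,\dots,T_d$. Then $K_d<\infty$ and $K_1\le2$.

The Rademacher complexity on the fixed sample is at most $\sqrt{\pi/2}\,K_D/\sqrt n$. It therefore suffices to prove $K_D\lesssim\Lambda^{400}$ for $D\ge2$.

\subsection{Collapse onto Rays}

A ray is a set $\R_+v$, where we allow $v=0$. The next proof refines a cover repeatedly, in the manner of the Douady--Oesterl\'e bound on the dimension of attractors \cite{do}. What matters later is that $3/2<2$.

\begin{lemma}\label{lem:rays}
There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1$ and $\tau(d)\ge C_0\log(2/\eta)$. For every admissible network there is a matrix $\bar H$ with $|H_d-\bar H|\le\eta$ whose columns lie on at most $C_0\eta^{-3/2}$ rays.
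\end{lemma}

\begin{proof}
Pad with zeros so that every layer has input dimension at least $2$. Let $Q_j$ project onto the orthogonal complement of the top two right singular vectors of $W_j$. All other squared singular values are at most $\min(1,r_j/3)=1-g_j$. So if $\Delta$ and $\Delta'$ are the differences of two trajectories before and after layer $j$, then
\begin{equation}\label{eq:loss}
g_j|Q_j\Delta|^2\le|\Delta|^2-|\Delta'|^2.
\end{equation}

Let $h_i$ denote the image of $x_i$ at the current layer. A \emph{cell of type $(a,b)$}, with $a,b>0$, is a set of indices together with a ray, such that $|h_i|\le a$ and $h_i$ is within $b$ of the ray for every index $i$ in the set. Each layer is $1$-Lipschitz and positively homogeneous. Hence a cell keeps its type when the points and the ray are passed through a layer. We start with one cell of type $(1,1)$.

Let $\delta>0$ be a small absolute constant. Divide the layers into consecutive stages on which $2\delta^{-12}\le\sum_jg_j\le2\delta^{-12}+1$, with a possible remainder at the end. We claim that during one stage, a cell of type $(a,b)$ can be split into $O(\delta^{-1}\log(1/\delta))$ cells as follows. One has type $(a,b)$ and contains at most a $\delta^{10}$ fraction of the indices. Each of the others has type $(2\delta^4a,b)$ or $(a,4\delta b)$.

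At the start of the stage write $h_i=\lambda_iv+\Delta_i$, where $v$ generates the ray, $|v|\le a$, $\lambda_i\in[0,1]$ and $|\Delta_i|\le b$. Pass $v$ and the $h_i$ through the stage, keeping the $\lambda_i$ fixed. Both $v$ and $\Delta_i$ are differences of trajectories. Summing \eqref{eq:loss}, we find a layer $j$ in the stage at whose input
\[
|Q_jv|^2/a^2+\operatorname{avg}_i|Q_j\Delta_i|^2/b^2\le\delta^{12}.
\]
We split the cell at this point. The indices with $|Q_j\Delta_i|>\delta b$ form the exceptional cell. For the others, let $P=\ker Q_j$ and consider three cases.
\begin{itemize}
\item If $|v|<\delta^5a$ and $b<\delta^4a$, then $|h_i|\le2\delta^4a$, and we are done.
\item If $|v|<\delta^5a$ and $b\ge\delta^4a$, then $|v|\le\delta b$. So $|h_i|\le2b$, and $h_i$ is within $2\delta b$ of the plane $P'=P$.
\item If $|v|\ge\delta^5a$, then $|Q_jv|\le\delta|v|$. Let $P'$ be spanned by $v$ and a unit vector of $P$ orthogonal to $v$. Every unit vector of $P$ is within $\delta$ of $P'$, so again $h_i$ is within $2\delta b$ of $P'$.
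\end{itemize}
In the last two cases, the projections $h_i'$ onto $P'$ have norm at most $a$ and lie within $2b$ of a common line through $0$ in $P'$. If $|h_i'|\le\delta^4a$, then $|h_i|\le\max(2\delta^4a,4\delta b)$, so these indices form a cell of an allowed type. The other $h_i'$ lie in $O(\log(1/\delta))$ annuli $\{R\le|h|\le2R\}$. In each annulus their directions lie in two arcs of length $O(b/R)$, so $O(1/\delta)$ rays approximate them to within $\delta b$. This proves the claim.

Consider the potential $n^{-1}\sum_ia_i^{2/5}b_i^{8/5}$, where $(a_i,b_i)$ is the type of the cell containing $i$. It bounds the mean squared distance to the rays, since each distance is at most $\min(a_i,b_i)$. For small $\delta$, one stage multiplies the potential by at most $\delta^{10}+(4\delta)^{8/5}\le\delta^{3/2}$, and the number of cells by at most $\delta^{-9/8}$. After $J$ stages we have at most $\delta^{-9J/8}$ rays and root mean square error at most $\delta^{3J/4}$. Take the least $J$ with $\delta^{3J/4}\le\eta$.
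\end{proof}

\subsection{Chaining for a Random Network}

Dudley's entropy integral for a set can lose logarithms, but its analogue for a random vector does not. For a finitely supported random element $X$ of a Euclidean space, define
\[
e_t(X)=\min_{1\le\#T\le e^t}\E\dist(X,T),\qquad\Gamma(X)=\int_0^\infty e_t(X)\frac{dt}{\sqrt t},\qquad\omega(X)=\sup\E\ip GX.
\]
The supremum is over all couplings of $X$ with a standard Gaussian $G$. To \emph{quantize $X$ at rate $t$} means to replace it by a nearest point of an optimal $T$, with ties broken by a fixed rule.

Clearly $e_{t+t'}(X+Y)\le e_t(X)+e_{t'}(Y)$ and $\omega(X+Y)\le\omega(X)+\omega(Y)$. Also $\omega(X)\le\omega(X')$ if $X$ is a conditional expectation of $X'$. To see this, extend a coupling of $G$ and $X$ so that $G$ and $X'$ are independent given $X$.

The functional $\omega$ is due to Fernique. Part (a) below is a variant of its characterizations by Talagrand \cite{talagrand87} and Liu \cite{liu}; see also \cite{vanhandel}. We derive it from the majorizing measure theorem \cite{talagrand87,talagrand21} in the following form. Every finite set $A$ has subsets $A^j$, $j\ge0$, with $\log\#A^j\le2^j$, such that $\sup_{x\in A}\sum_j2^{j/2}\dist(x,A^j)$ is at most an absolute constant times the Gaussian width of $A$.

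\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] $\omega(X)\lesssim\Gamma(X)+\|X\|_2$ and $\Gamma(X)\lesssim\omega(X)+\|X\|_2$.
\item[(b)] If $X$ lies in a fixed subspace of dimension at most $k$, then $e_t(X)\le4\|X\|_2e^{-t/(2k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\|X\|_2>0$. For $j\ge0$, add $0$ to an optimal set at rate $2^j$, and let $X_j$ be its nearest point to $X$. Put $X_{-1}=0$. Then $X_j=X$ for large $j$, and $|X_j-X_{j-1}|\le2|X|$. The increment $X_j-X_{j-1}$ has at most $\exp(2^{j+2})$ possible directions. By a Gaussian union bound,
\[
\ip G{X_j-X_{j-1}}\le(4\cdot2^{j/2}+\xi_j)|X_j-X_{j-1}|,
\]
where $\xi_j\ge0$ is a function of $G$ with $\E\xi_j^2\le\exp(-2^{j+2})$. Summing over $j$ and using Cauchy--Schwarz on the terms with $\xi_j$ gives the first inequality.

For the second, let $a=\omega(X)+\|X\|_2$. Kantorovich duality gives a function $c$ on the support of $X$ with
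\[
\E\max_x\big(\ip Gx-c(x)\big)=0,\qquad\E c(X)\le a.
\]
The first relation implies that $c\ge0$, and that $A_i=\{c\le2^ia\}$ has Gaussian width at most $2^ia$ for each $i\ge0$. The set $U_j=\{0\}\cup\bigcup_{i\le2^j}A_i^j$ has $\log\#U_j\le2^{j+2}$. If $I$ is the least index with $X\in A_I$, then $\E2^I\le3$ and
\[
\sum_j2^{j/2}\dist(X,U_j)\lesssim2^Ia+\sqrt I\,|X|.
\]
Taking expectations proves (a).

For (b), scale so that $\|X\|_2=1$, and set $R^2=e^{t/k}/3$. The claim is trivial if $R<1$. Otherwise the ball of radius $R$ has a $1/R$-net which contains $0$ and has at most $(3R^2)^k=e^t$ points. Its mean error is at most $1/R+\E|X|1_{|X|>R}\le2/R$.
\end{proof}

From now on $\theta=(W_1,\dots,W_D)$ is a finitely supported random admissible network. The Gaussian width of $T_D$ equals $\sup_\theta\omega(Z_D)$, as one sees by letting $Z_D$ maximize $\ip G\cdot$ over a finite subset of $T_D$. So we must bound $\Gamma(Z_D)$ uniformly in the law of $\theta$.

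\subsection{Sampling the Neurons}

The estimates in this subsection hold for any integers $m_1,\dots,m_{D-1}$ with
\begin{equation}\label{eq:m}
m_d\ge1000\,s_{d+1}^{10}.
\end{equation}
Put $m_D=1$ and $\bar m_d=\max(m_d,m_{d+1})$. Given $\theta$ and $1\le d<D$, choose a strictly positive probability vector $p_d$ on the neurons of layer $d$ such that
\[
|\text{row $k$ of }W_d|^2\le3r_d\,p_d(k),\qquad|\text{column $k$ of }W_{d+1}|^2\le3r_{d+1}\,p_d(k).
\]
Let $S_d$ have $m_d$ independent rows, each equal to $\be_k^\top/\sqrt{m_dp_d(k)}$ with probability $p_d(k)$. The $S_d$ are independent given $\theta$, and $S_D=1$. We have $\E[S_d^\top S_d\mid\theta]=I$, and $S_d$ commutes with $\sigma$. Define
\[
Y_d=S_dZ_d,\qquad A_d=S_{d+1}W_{d+1}S_d^\top,\qquad E_d=S_{d+1}W_{d+1}(I-S_d^\top S_d)H_d.
\]
Then $Y_D=Z_D$, and we have the exact recursion
\begin{equation}\label{eq:rec}
Y_{d+1}=A_d\sigma(Y_d)+E_d.
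\end{equation}
We always have $|Y_d|\le|S_dW_d|\le\sqrt{3r_d}$. Computing second moments given $\theta$ shows that
\[
\|Y_d\|_2\le1,\qquad\|A_d\|_2\le\sqrt{r_{d+1}},\qquad\|E_d\|_2\le\sqrt{3r_{d+1}/m_d}\le1.
\]
Next set
\[
\delta_d=|W_d^\top(S_d^\top S_d-I)W_d|+|W_{d+1}(S_d^\top S_d-I)W_{d+1}^\top|.
\]
Given $\theta$, the two terms have second moments at most $3r_d^2/m_d$ and $3r_{d+1}^2/m_d$. Hence $\E[\delta_d\mid\theta]\le2s_{d+1}/\sqrt{m_d}$. Let $\Omega_d$ be the event that $\delta_j\le1/(4j^2)$ for all $j\le\min(d,D-1)$, and let $\Omega=\Omega_D$. Markov's inequality and \eqref{eq:m} give $\mathbb P(\Omega\mid\theta)\ge1/2$. Since $Z_D$ depends only on $\theta$, any random vector $\hat Z$ taking at most $e^t$ values on $\Omega$ satisfies
\begin{equation}\label{eq:good}
e_t(Z_D)\le2\,\E1_\Omega|Z_D-\hat Z|.
\end{equation}

We first show that quantization errors add up along \eqref{eq:rec}. Put
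\[
\beta_0(t)=e_t(Y_1),\qquad\beta_d(t)=e_t(E_d)+\sqrt{r_d}\,e_t(A_d)\quad(1\le d<D).
\]

\begin{lemma}\label{lem:code}
For every $t>0$ there are random matrices $\hat Y_1,\dots,\hat Y_D$, jointly taking at most $e^{4t}$ values, with
\[
\E1_\Omega|Y_j-\hat Y_j|\lesssim\sum_{d=0}^{j-1}\beta_d\big(t/(d+1)^2\big)\qquad(1\le j\le D).
\]
\end{lemma}

\begin{proof}
Quantize $Y_1$ at rate $t$, and quantize $A_d$ and $E_d$ at rate $t/(d+1)^2$. The rates sum to less than $4t$. Define $\hat Y_{d+1}=\hat A_d\sigma(\hat Y_d)+\hat E_d$ recursively, projecting each $\hat Y_d$ onto the ball of radius $\sqrt{3r_d}$ before it is used. Projection does not increase the error, so
\[
|Y_{d+1}-\hat Y_{d+1}|\le|A_dU|+\sqrt{3r_d}\,|A_d-\hat A_d|+|E_d-\hat E_d|,\qquad U=\sigma(Y_d)-\sigma(\hat Y_d).
\]
Both $U$ and $\Omega_d$ are determined by $\theta,S_1,\dots,S_d$. Averaging over $S_{d+1}$ alone gives
\[
\E_{S_{d+1}}|A_dU|^2=|W_{d+1}S_d^\top U|^2\le(1+\delta_d)|U|^2.
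\]
Thus $a_d=\E1_{\Omega_d}|Y_d-\hat Y_d|$ satisfies $a_{d+1}\le(1+1/(4d^2))a_d+\sqrt3\,\beta_d(t/(d+1)^2)$, and $a_1\le\beta_0(t)$. The product of the factors $1+1/(4d^2)$ converges.
\end{proof}

The next lemma is the key estimate. It shows that the sampling error $E_d$ inherits the complexity of the earlier layers only with a factor $m_d^{-1/2}$.

\begin{lemma}\label{lem:error}
Let $1\le d<D$, $N\ge1$ and $0<\rho\le1$. Let $V\subseteq\R^n$ be a fixed subspace of dimension at most $N$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Suppose that $|H_{d-1}\Pi|\le\rho$ and $|H_d\Pi|\le\rho$ almost surely. Then
\begin{align}
\Gamma(Y_d\Pi)&\lesssim s_{d+1}\big(K_d+\rho\sqrt{m_d}\big),\label{eq:Y}\\
\Gamma(E_d\Pi)&\lesssim s_{d+1}^{3/2}\Big(\frac{K_d}{\sqrt{m_d}}+\rho\,\bar m_d\sqrt{N\log(e/\rho)}\Big).\label{eq:E}
\end{align}
\end{lemma}

\begin{proof}
Write $s=s_{d+1}$ and $m=m_d$. Let $G$ be an $m\times n$ standard Gaussian matrix, coupled arbitrarily with the other variables. Then
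\[
\ip G{Y_d\Pi}=\ip{S_dW_d}{G\Pi H_{d-1}^\top}\le\sqrt{3s}\,|G\Pi H_{d-1}^\top|.
\]
If $d=1$, the matrix $H_0$ is fixed and the last norm has mean at most $\rho\sqrt m$. For $d\ge2$ we use the matrix deviation inequality \cite{lmpv}. It states that for a bounded set $T\subseteq\R^n$ containing $0$, the mean of
\[
\zeta=\sup_{z\in T}\big||Gz|-\sqrt m\,|z|\big|
\]
is at most an absolute constant times the Gaussian width of $T$. Take $T=\Pi\sigma(T_{d-1})$. This is a $1$-Lipschitz image of $T_{d-1}$, so its width is at most $K_d$ by the Sudakov--Fernique inequality. The rows of $H_{d-1}$ have the form $a_k\sigma(z_k)$, with $z_k\in T_{d-1}$, $a_k\ge0$ and $\sum_ka_k^2\le s$. Hence $|G\Pi H_{d-1}^\top|\le\rho\sqrt m+\sqrt s\,\zeta$. This bounds $\omega(Y_d\Pi)$, and Lemma~\ref{lem:chain}(a) gives \eqref{eq:Y}.

For \eqref{eq:E} we symmetrize. Let $\psi_k$ be the product of column $k$ of $A_d$ and row $k$ of $\sigma(Y_d)\Pi$. Given $\theta$ and $S_{d+1}$, the matrices $\psi_1,\dots,\psi_m$ are i.i.d. If $\psi_k'$ are conditionally independent copies, then $E_d\Pi$ is a conditional expectation of $\sum_k(\psi_k'-\psi_k)$. This sum has the law of $\sum_k\eps_k\psi_k'-\sum_k\eps_k\psi_k$, for new independent signs $\eps_k$. Put
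\[
J=\operatorname{diag}(\eps_1,\dots,\eps_m),\qquad\Xi=\sum_k\eps_k\psi_k=A_dJ\sigma(Y_d)\Pi.
\]
We obtain $\omega(E_d\Pi)\le2\omega(\Xi)$ and $\|E_d\Pi\|_2\le2\|\Xi\|_2$. By Lemma~\ref{lem:chain}(a),
\begin{equation}\label{eq:sym}
\Gamma(E_d\Pi)\lesssim\Gamma(\Xi)+\|\Xi\|_2.
\end{equation}

The columns of $W_{d+1}S_d^\top$ have squared norm at most $3s/m$. So for any matrix $U$ determined by $\theta$ and $S_d$,
\begin{equation}\label{eq:cancel}
\E\big[|A_dJU|^2\mid\theta,S_d\big]\le\frac{3s}m|U|^2.
\end{equation}
Taking $U=S_dH_d\Pi$ gives $\|\Xi\|_2\le\rho$. Now quantize $Y_d$ at rate $2t$ and project the result onto the ball of radius $\sqrt{3s}$, obtaining $\hat Y$. Quantize $A_dJ$ at rate $t$, obtaining $\hat A$. We have
\[
\Xi-\hat A\sigma(\hat Y)\Pi=A_dJ\big(\sigma(Y_d)-\sigma(\hat Y)\big)\Pi+(A_dJ-\hat A)\sigma(\hat Y)\Pi.
\]
Since \eqref{eq:cancel} applies to the first term,
\[
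e_{3t}(\Xi)\le\sqrt{3s/m}\;e_{2t}(Y_d)+\sqrt{3s}\;e_t(A_dJ).
\]
Both $Y_d(I-\Pi)$ and $A_dJ$ lie in fixed spaces of dimension at most $q=\bar m_d^2N$. Using Lemma~\ref{lem:chain}(b) and the trivial bound $e_{3t}(\Xi)\le\rho$, we find
\[
e_{3t}(\Xi)\lesssim\sqrt{s/m}\;e_t(Y_d\Pi)+s\min\big(\rho,e^{-t/(2q)}\big).
\]
The integral of this minimum against $dt/\sqrt t$ is $O(\rho\sqrt{q\log(e/\rho)})$. Now \eqref{eq:Y} and \eqref{eq:sym} give \eqref{eq:E}.
\end{proof}

We may always take $V=\{0\}$ and $N=\rho=1$. Together with Lemma~\ref{lem:chain}(b) for $A_d$, this gives
\begin{equation}\label{eq:crude}
\int_0^\infty\beta_0(t)\frac{dt}{\sqrt t}\lesssim s_2\sqrt{m_1},\qquad
\int_0^\infty\beta_d(t)\frac{dt}{\sqrt t}\lesssim s_{d+1}^{3/2}\Big(\frac{K_d}{\sqrt{m_d}}+\bar m_d\Big)\quad(1\le d<D).
\end{equation}

\subsection{Optimizing the Choice of Sample Sizes}

We choose the $m_d$ twice. A constant sequence gives a preliminary polynomial bound. A growing sequence, combined with Lemma~\ref{lem:rays}, then gives the theorem.

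\begin{lemma}\label{lem:poly}
For every $1\le d\le D$ we have $K_d\lesssim s_d^{14}$.
\end{lemma}

\begin{proof}
For $2\le j\le d$, apply the previous subsection to $\cF_j$, with all hidden sample sizes equal to $m=\lceil C's_d^{10}\rceil$ and $C'\ge1000$. By \eqref{eq:good}, Lemma~\ref{lem:code} and \eqref{eq:crude}, the output $Z_j$ of any random network in $\cF_j$ satisfies
\[
\Gamma(Z_j)\lesssim\sum_{i<j}(i+1)\int_0^\infty\beta_i(t)\frac{dt}{\sqrt t}\lesssim s_d^{7/2}\Big(\frac{K_d}{\sqrt m}+m\Big).
\]
Lemma~\ref{lem:chain}(a) yields $K_d\lesssim s_d^{7/2}(K_d/\sqrt m+m)$, with a constant independent of $C'$. For large $C'$, the first term can be absorbed into the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We will choose $\alpha\in(0,1]$ sufficiently small, and no implied constant below depends on it. For $0\le d<D$ put $L_d=\Lambda e^{\alpha\tau(d)}$, and for $1\le d<D$ take $m_d=\lceil1000L_d^{40}\rceil$. The definition of $\Lambda$ and Lemma~\ref{lem:poly} give
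\[
d+1\le s_{d+1}\le L_d,\qquad K_{d+1}\lesssim L_d^{14}.
\]
In particular \eqref{eq:m} holds. Since $\tau$ increases by at most $1$ at each layer, $\bar m_d\lesssim L_d^{40}$.

\medskip\noindent\emph{Step 1: late layers matter only at high rates.}
We show that there are an absolute constant $C_1$ and a number $t_0\lesssim\Lambda^{800}$ such that
\begin{equation}\label{eq:trunc}
e_{5t}(Z_D)\lesssim t^{-3/5}+\sum_{d<D:\ \tau(d)\le C_1\log t}\beta_d\big(t/(d+1)^2\big)\qquad(t\ge t_0).
\end{equation}
Let $t\ge2$ and $\eta=t^{-3/5}$. Let $a$ be the first layer with $\tau(a)\ge C_0\log(2/\eta)$, or $a=D$ if there is none. Put $b=\min(D,a+\lceil\log_2t\rceil)$. Then $\tau(b)\le C_1\log t$ for an absolute $C_1$. If $b=D$, then \eqref{eq:trunc} follows from Lemma~\ref{lem:code} and \eqref{eq:good}. Assume $b<D$, so that $2^{a-b}\le\eta$, and work on $\Omega$.

Feed a vector $h=h^{(a)}$ into layer $a+1$. Let $h^{(j)}$ be the resulting activations, and let $F(h)$ be the final output. Define
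\[
\Phi(h)=\big(S_jW_jh^{(j-1)}\big)_{a<j\le b},\qquad\|(y_j)_{a<j\le b}\|_*=\sum_{a<j\le b}2^{j-b}|y_j|.
\]
Both $F$ and $\Phi$ are positively homogeneous. As $\delta_j\le1/4$, every vector $\Delta$ satisfies $|S_jW_j\Delta|\le2|\Delta|$ and $|W_j\Delta|\le|S_jW_j\Delta|+|\Delta|/2$. Summing the first inequality and iterating the second gives
\begin{equation}\label{eq:observe}
\|\Phi(h)-\Phi(h')\|_*\le4|h-h'|,\qquad|F(h)-F(h')|\le\|\Phi(h)-\Phi(h')\|_*+\eta|h-h'|.
\end{equation}

Let $h_i$ now denote column $i$ of $H_a$. Lemma~\ref{lem:rays} provides unit vectors $v_1,\dots,v_N$, with $N=\lceil C_0t^{9/10}\rceil$, such that the distances $\kappa_i$ from $h_i$ to $\bigcup_k\R_+v_k$ satisfy $\sum_i\kappa_i^2\le\eta^2$. Each pair $(\Phi(v_k),F(v_k))$ lies in the ball of radius $5$ for the norm $\|\cdot\|_*+|\cdot|$. Round it to a point $(\hat\Phi_k,\hat F_k)$ of a fixed $\eta$-net of that ball. The logarithm of the number of possible lists of rounded pairs is at most
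\[
N\Big(1+\sum_{a<j\le b}m_j\Big)\log(15/\eta)\lesssim\Lambda^{40}\,t^{9/10+40\alpha C_1}\log^2t.
\]
If $40\alpha C_1\le1/40$, this is $O(\Lambda^{40}t^{19/20})$. It is therefore at most $t$ once $t\ge t_0$, where $t_0$ is a large absolute multiple of $\Lambda^{800}$.

We reconstruct $Z_D$ from this list and the matrices of Lemma~\ref{lem:code}. Let $\hat y_i$ consist of the $i$-th columns of $\hat Y_{a+1},\dots,\hat Y_b$. By a fixed rule, choose $k\le N$ and $\lambda\in[0,n^{-1/2}]$ to minimize $\|\hat y_i-\lambda\hat\Phi_k\|_*$, and set $\hat Z_i=\lambda\hat F_k$. The vector $\hat Z$ takes at most $e^{5t}$ values.

Write $\zeta_i=\|\hat y_i-\Phi(h_i)\|_*$. The nearest point to $h_i$ on the rays has norm at most $n^{-1/2}$, so by \eqref{eq:observe} the minimum is at most $\zeta_i+4\kappa_i+\eta n^{-1/2}$. For the chosen $k$ and $\lambda$ it follows that
\[
\|\Phi(h_i)-\Phi(\lambda v_k)\|_*\le2\zeta_i+4\kappa_i+2\eta n^{-1/2},\qquad|F(h_i)-\hat Z_i|\le2\zeta_i+4\kappa_i+5\eta n^{-1/2}.
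\]
Now $F(h_i)$ is entry $i$ of $Z_D$, and $\Phi(h_i)$ consists of the $i$-th columns of $Y_{a+1},\dots,Y_b$. Hence
\[
|Z_D-\hat Z|\le9\eta+2\sum_{a<j\le b}2^{j-b}|Y_j-\hat Y_j|.
\]
Lemma~\ref{lem:code} and \eqref{eq:good} give \eqref{eq:trunc}.

Integrate \eqref{eq:trunc}, using $e_t(Z_D)\le1$ at lower rates. Since $t^{-3/5-1/2}$ is integrable at infinity,
\begin{equation}\label{eq:sum}
\Gamma(Z_D)\lesssim\Lambda^{400}+\sum_{d=0}^{D-1}(d+1)\int_{u_d}^\infty\beta_d(t)\frac{dt}{\sqrt t},\qquad u_d=\frac{e^{\tau(d)/C_1}}{(d+1)^2}.
\end{equation}
The indices with $e^{\alpha\tau(d)}<2\Lambda$ have $d+1\le L_d\le2\Lambda^2$. By \eqref{eq:crude}, their total contribution is $O(\Lambda^{87})$.

\medskip\noindent\emph{Step 2: late layers contribute little at high rates.}
Fix $d<D$ with $e^{\alpha\tau(d)}\ge2\Lambda$, and write $L=L_d$. Then $d\ge1$, $L\ge2$, and
\begin{equation}\label{eq:late}
\tau(d)\ge\frac{\log L}{2\alpha},\qquad u_d\ge L^{1/(2\alpha C_1)-2}.
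\end{equation}
Set $\rho=L^{-200}$. For small $\alpha$ we have $\tau(d-1)\ge C_0\log(4/\rho)$. By Lemma~\ref{lem:rays}, $H_{d-1}$ is within $\rho/2$ of a matrix $\bar H$ whose columns lie on at most $N\lesssim L^{300}$ rays. The columns of $\sigma(W_d\bar H)$ also lie on at most $N$ rays. So each of $H_{d-1}$ and $H_d$ is within $\rho/2$ of a matrix of rank at most $N$.

Sudakov's inequality states that a set of Gaussian width $K$ has a $\gamma$-net of logarithmic size $O(K^2/\gamma^2)$. Fix such nets of $T_d$ and $T_{d+1}$, with $\gamma=\rho/(2\sqrt N)$. For $H\in\{H_{d-1},H_d\}$ and each of its (at most) $N$ top left singular vectors $u$, choose a net point within $\gamma$ of $u^\top H$. Let $V=V(\theta)$ be the span of the chosen points, and let $\Pi$ project onto $V^\perp$. Then
\[
\dim V\le2N,\qquad|H\Pi|^2\le N\gamma^2+\rho^2/4\le\rho^2\quad\text{for }H\in\{H_{d-1},H_d\}.
\]
The logarithm of the number of possible subspaces $V$ is $O(K_{d+1}^2N^2/\rho^2)=O(L^{1028})$. By \eqref{eq:late} and $L\ge2$, a sufficiently small absolute $\alpha$ makes this at most $u_d/3$, and also makes $u_d\ge L^{2000}$. We now fix $\alpha$.

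For $t\ge u_d$, quantize $E_d\Pi$ and $E_d(I-\Pi)$ at rate $t/3$ under their conditional laws given $V$. Take the union, over all values of $V$, of the resulting sets of sums. This union has at most $e^t$ points. Given $V$, the matrix $E_d(I-\Pi)$ lies in a space of dimension at most $2\bar m_dN\lesssim L^{340}$. Also $A_d$ has $O(L^{80})$ entries. Lemma~\ref{lem:chain}(b) therefore gives, for an absolute $c>0$,
\[
\beta_d(t)\lesssim\E\big[e_{t/3}(E_d\Pi\mid V)\big]+L\exp(-ct/L^{340}),
\]
where $e_t(\,\cdot\mid V)$ refers to the conditional law. Since $V$ depends only on $\theta$, Lemma~\ref{lem:error} applies under each conditional law. We conclude that
\[
\int_{u_d}^\infty\beta_d(t)\frac{dt}{\sqrt t}\lesssim L^{3/2}\Big(L^{14-20}+L^{-200+40+150}\sqrt{\log L}\Big)+L^{-4}\lesssim L^{-4}.
\]
As $L_d\ge d+1$, these indices contribute $O(\sum_d(d+1)^{-3})=O(1)$ to \eqref{eq:sum}. Thus $\Gamma(Z_D)\lesssim\Lambda^{400}$, and by Lemma~\ref{lem:chain}(a) the Gaussian width of $T_D$ is $O(\Lambda^{400})$. The same holds at smaller depths, where $\Lambda$ is smaller. Hence $K_D\lesssim\Lambda^{400}$.
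\end{proof}

\section{Lower Bounds}

Both constructions use the mechanism of the quantum Zeno effect. A projection which turns a vector by an angle $h$ shortens it by only $O(h^2)$, so many small steps produce a large motion at almost no cost in norm. In this section $M_{\op}(d)=1$. Depth can always be increased by inserting identity matrices after a hidden layer.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The Ajtai--Koml\'os--Tusn\'ady theorem \cite{akt} states that the optimal matching between two independent uniform samples of $n\ge2$ points in $[0,1]^2$ has expected average edge length of order $\sqrt{\log n/n}$. Apply Kantorovich duality and symmetrization, and map the square to the sphere by the bi-Lipschitz map $(u,v)\mapsto(1,u,v)/|(1,u,v)|$. This gives distinct unit vectors $x_1,\dots,x_n\in\R_+^3$, with positive first coordinates, on which the $\frac12$-Lipschitz functions $\varphi$ with $|\varphi|\le\frac12$ have Rademacher complexity at least $c\sqrt{\log n/n}$. We claim that for each such $\varphi$, some network with operator norms at most $1$ equals $\varphi/\sqrt2$ on these points.

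In this proof we omit the normalization $n^{-1/2}$. Call a matrix $\Sigma$ \emph{reachable} if some network with operator norms at most $1$ has a hidden activation matrix $H$ with $H^\top H\succeq\Sigma$. If $Z^\top Z\preceq H^\top H$, then $Z=WH$ for some $W$ with $\|W\|_{\op}\le1$. So if $Z^\top Z$ is reachable, then $\sigma(Z)^\top\sigma(Z)$ is reachable too.

Let $X_0$ have columns $x_i$. Let $X_1$ have columns $(\cos\phi_i,\sin\phi_i)$, where $\phi_i=\pi/4+\arcsin\varphi(x_i)$. Both matrices have nonnegative entries. For $0<s<1$ let $X_s$ stack $\sqrt{1-s}\,X_0$ on $\sqrt s\,X_1$. Then $\Sigma_s=X_s^\top X_s$ is affine in $s\in[0,1]$. Since $|\phi_i-\phi_j|$ is at most the angle between $x_i$ and $x_j$, we can write $\Sigma_1-\Sigma_0=U+U^\top$ with $U$ strictly upper triangular and entrywise nonnegative.

Choose $w$ so that the ratios $\ip w{x_i}/\ip{\be_1}{x_i}$ are distinct. For suitable thresholds $c_j$, the neurons $\sigma(\ip{w-c_j\be_1}x)$ form an invertible triangular matrix on the ordered sample. After scaling we get a contraction $W$ with $\sigma(WX_0)^\top\sigma(WX_0)\succeq2aI$ for some $a>0$. Stacking $I/\sqrt2$ on $W/\sqrt2$ shows that $\frac12(\Sigma_0+2aI)$ is reachable.

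For $b\ge a$ and $h>0$, let $Z=\sqrt b\,I+hb^{-1/2}(U-U^\top)$ and $\kappa=\|U-U^\top\|_{\op}^2/a$. Then $\sigma(Z)=\sqrt b\,I+hb^{-1/2}U$, and
\[
Z^\top Z\preceq(b+\kappa h^2)I,\qquad\sigma(Z)^\top\sigma(Z)\succeq bI+h(\Sigma_1-\Sigma_0).
\]
Stack $X_s/\sqrt2$ on $Z/\sqrt2$. This shows that if $\frac12(\Sigma_s+(b+\kappa h^2)I)$ is reachable, then so is $\frac12(\Sigma_{s+h}+bI)$. Take $1/h$ to be an integer with $\kappa h\le a$. After $1/h$ steps we find that $\Sigma_1/2$ is reachable. Finally $(\varphi(x_i))_i=v^\top X_1$ for the unit vector $v=(-1,1)/\sqrt2$, which proves the claim.

We need only one network for each of the $2^n$ sign patterns. So there are $k$ and $r\ge1$, depending on $n$, such that networks of depth $k$ with squared Frobenius norms at most $r$ have complexity at least $c'\sqrt{\log n/n}$. Prepend $\ell$ layers equal to $I_3$, which fix the data. The resulting class has $r_1=\dots=r_\ell=3$, followed by $k$ values equal to $r$. If $3$ is replaced by $q>3$ in \eqref{eq:tau}, then
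\[
\lim_{\ell\to\infty}\Lambda=\frac3{1-e^{-\alpha(1-3/q)}},
\]
which does not depend on $n$. The modified theorem would thus bound $\sqrt{\log n}$ by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\be_0,\dots,\be_4$ be the standard basis of $\R^5$, and let $\eta=c_0n^{-1/3}$ with $c_0$ small. Choose $\eta$-separated unit vectors $u_1,\dots,u_n\in\be_0^\perp$ with $|\ip{u_i}{\be_1}|\le1/2$. Given signs $\eps_i$, move $u_i$ along a great circle toward $\eps_i\be_1$ at speed $\eta$, for times $0\le s\le1/10$. The points remain $0.8\eta$-separated. With $\phi=1/5-s$, put
\[
p_i(s)=\cos\phi\;\be_0+\sin\phi\;u_i(s).
\]
The inputs $x_i=p_i(0)$ do not depend on the signs. For $j\ne i$ and all $s$,
\begin{equation}\label{eq:inward}
\ip{\dot p_i}{p_j}=\tfrac12\sin\phi\cos\phi\,|u_i-u_j|^2+\sin^2\phi\,\ip{\dot u_i}{u_j-u_i}>0.
\end{equation}

Divide time into steps of a small length $h$. In each step we move the points one at a time. To move point $i$, let $\nu$ be the unit vector in the span of $p_i(s)$ and $p_i(s+h)$ which is orthogonal to $p_i(s+h)$ and has $\ip\nu{p_i(s)}<0$. Then $\nu=\dot p_i/|\dot p_i|+O(h)$. By \eqref{eq:inward} and compactness, for small $h$ the vector $\nu$ has positive inner product with every other current point.

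Let $Q$ be an orthogonal matrix with first row $\nu$, whose other four rows each have inner product $1/2$ with $p_i(s+h)$. All current directions are within $2/5$ of $p_i(s+h)$, so these four rows are positive on all of them. The map $x\mapsto Q^\top\sigma(Qx)$ therefore fixes the other points and sends $p_i(s)$ to $(1-O(h^2))p_i(s+h)$.

Compose these maps and take the $\be_1$ coordinate. After merging adjacent matrices, every hidden weight matrix is orthogonal of size $5$, and the output weight is a unit vector. So the network is admissible. Its value at $x_i$ is
\[
\sin(1/10)\,\ip{\be_1}{u_i(1/10)}+O(h).
\]
The main term depends only on $\eps_i$, and it is larger for $\eps_i=1$ than for $\eps_i=-1$ by at least a constant times $\eta$. Taking $h$ small gives $\cR_n(\cF_D)\gtrsim\eta$.
\end{proof}

\small
\begin{thebibliography}{LMPV17}

\bibitem[AKT84]{akt} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

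\bibitem[Bar96]{bartlett} P.~Bartlett. For valid generalization the size of the weights is more important than the size of the network. In \emph{NIPS}, 1996.

\bibitem[BFT17]{bft} P.~Bartlett, D.~Foster and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NIPS}, 2017.

\bibitem[DKM06]{dkm} P.~Drineas, R.~Kannan and M.~Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. \emph{SIAM J. Comput.}, 36:132--157, 2006.

\bibitem[DO80]{do} A.~Douady and J.~Oesterl\'e. Dimension de Hausdorff des attracteurs. \emph{C. R. Acad. Sci. Paris}, 290:1135--1138, 1980.

\bibitem[GRS20]{grs} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. \emph{Information and Inference}, 9:473--504, 2020.

\bibitem[Liu25]{liu} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

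\bibitem[LMPV17]{lmpv} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017. arXiv:1603.00897.

\bibitem[NBS18]{nbs} B.~Neyshabur, S.~Bhojanapalli and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In \emph{ICLR}, 2018.

\bibitem[NTS15]{nts} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Sel23]{sellke} M.~Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

\bibitem[Sha26]{shamir} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem[Tal87]{talagrand87} M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.}, 159:99--149, 1987.

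\bibitem[Tal21]{talagrand21} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.

\bibitem[vH25]{vanhandel} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\end{thebibliography}
\end{document}
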